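\documentclass[11pt,letterpaper]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\out}{\mathrm{out}}

\title{\LARGE \bf Ignoring Extreme Opinions in Random Networks: \\
The Critical Degree for Arbitrary Threshold Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study opinion dynamics in which every node discards a personal number of extreme opinions before averaging. For Erd\H os-R\'enyi graphs with independent random thresholds, earlier work gave a sufficient condition for consensus when the thresholds are bounded. Here the threshold distribution is arbitrary, and the edge probability $p$ need only satisfy $d=np\to\infty$ and $p\le 1-n^{-1/2}$. We express a critical degree $d^*$ in terms of the quantiles of the distribution. If $d\le d^*-20\sqrt{d\ln d}$, then asymptotically almost surely some initial opinions do not lead to consensus. If $d\ge d^*+20d^{2/3}$, then consensus is guaranteed asymptotically almost surely if and only if the expected number of nodes that can discard all of their neighbors tends to zero. For $d/\ln n\to\infty$ and $p\le 1/2$, we show by examples that both error terms are optimal up to constant factors. For bounded thresholds, we give an explicit asymptotic formula for the probability that consensus is guaranteed. We also obtain criteria for networks with equally sized communities and for networks with independent edges of unequal probabilities.
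\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

Whether a population comes to agree depends both on its network of contacts and on how readily its members listen to one another. Under the averaging rule of DeGroot \cite{DeGroot} everybody listens to all of their neighbors, and connectivity is essentially all that is needed. In threshold models of collective behavior, by contrast, the outcome depends on the whole distribution of individual thresholds \cite{Granovetter}, and on the presence of {\it cohesive} groups that resist outside influence \cite{Morris,JacksonStorms,Arditti}.

{\it Filtering-based} dynamics combine these two features: each node discards some of the highest and lowest opinions that it hears and averages the others. When all nodes use the same threshold, consensus is governed by the graph property of {\it $r$-robustness} \cite{LeBlanc}. For constant $r$, Zhang, Fata and Sundaram \cite{ZFS} showed that Erd\H os-R\'enyi graphs become $r$-robust at the threshold for minimum degree $r$. Zhao, Ya\u{g}an and Gligor \cite{ZYG} proved similar zero-one laws for random intersection graphs, and left the exact limiting probabilities open. Shahrivar, Pirani and Sundaram \cite{SPS} treated random multipartite graphs. They also showed that, a constant factor above the connectivity threshold, the robustness of these graphs has the same order as the expected degree.

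The work closest to ours is that of Sundaram \cite{Sundaram}, who let each node draw its own threshold from a distribution $q$ of bounded support. For the Erd\H os-R\'enyi graph with
\begin{equation}
p=\frac{\ln n+(r-1)\ln\ln n+c(n)}{n},
\label{eq:oldp}
\end{equation}
where $c(n)\to\infty$ and $c(n)=o(\ln\ln n)$, the main theorem of \cite{Sundaram} guarantees consensus with probability tending to one if
\begin{equation}
q(t)=O\left((\ln n)^{r-1-t}\right)\quad\text{for all } t\ge r.
\label{eq:oldq}
\end{equation}
The tightness of this condition was left as a question. That theorem also does not cover thresholds that grow with the degree, as they do when individuals ignore a positive fraction of their contacts.

In this paper we allow any threshold distribution, and any $p\le 1-n^{-1/2}$ with $d=np\to\infty$. We identify two obstacles to consensus. The first is a split of the population into two camps, and it is controlled by an explicit {\it critical degree} $d^*$ that depends only on $q$ and $n$. The second is the presence of {\it stubborn} nodes, whose thresholds are at least their degrees. Our contributions are the following.
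\begin{itemize}
\item With probability tending to one, consensus is not guaranteed when $d\le d^*-20\sqrt{d\ln d}$, and stubborn nodes are the only obstacle when $d\ge d^*+20d^{2/3}$. In the latter range this gives a necessary and sufficient condition for consensus (Theorem~\ref{thm:main}).
\item For bounded thresholds, we find the probability that consensus is guaranteed up to an additive $o(1)$ (Theorem~\ref{thm:bounded}). This answers the tightness question: in the setting of \eqref{eq:oldp}, the exact condition is \eqref{eq:oldq} with its right side replaced by $o(e^{c(n)}(\ln n)^{r-1-t})$.
\item When $d/\ln n\to\infty$ and $p\le 1/2$, neither $\sqrt{d\ln d}$ nor $d^{2/3}$ can be replaced by a term of smaller order, even for distributions that take only two values (Theorem~\ref{thm:optimal}).
\end{itemize}
Sections~\ref{sec:community} and~\ref{sec:hetero} apply the same method to the two other random graph models of \cite{Sundaram}.

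\subsection*{Notation and Definitions}

Graphs are undirected, with node set $\V$ of size $n$. The set of neighbors of $v$ is $\N_v$, and for $v\in S\subseteq\V$ we put $\out_v(S)=|\N_v\setminus S|$. An event holds {\it asymptotically almost surely} (a.a.s.) if its probability tends to $1$ as $n\to\infty$. Parameters, including $q$, may depend on $n$ unless they are called fixed, and inequalities are asserted for large $n$. When proving a limit we freely pass to subsequences. Given an edge probability $p$, we write
\[
d=np,\qquad s=\sqrt{d\ln d},\qquad w=d^{2/3},\qquad \delta=d^{-1/3}=w/d .
\]
We always assume $d\to\infty$, so that $s=o(w)$. (For bounded $d$ there are a.a.s.\ isolated nodes, and consensus is not guaranteed.) If $Y$ is a sum of independent Bernoulli variables with mean $\mu\le d$, the Chernoff bounds \cite[Theorem 2.1]{JLR} give, for $\theta>0$,
\begin{equation}
\PP(Y\le\mu-\theta)\le e^{-\theta^2/(2\mu)}\le e^{-\theta^2/(2d)},\qquad \PP(Y\ge\mu+3s)\le d^{-3}.
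\label{eq:chernoff}
\end{equation}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Opinion Dynamics with Personal Filtering Thresholds}

We use the model of \cite{Sundaram}. Node $v$ has a {\it threshold} $t_v\in\{0,\dots,n-1\}$ and holds an opinion $x_v[k]\in\mathbb{R}$ at time $k$. Among the neighboring opinions that exceed its own, it discards the $t_v$ largest, or all of them if there are fewer than $t_v$. It treats the opinions below its own symmetrically. If $\mathcal{M}_v[k]$ is the set of neighbors that remain, then
\begin{equation}
x_v[k+1]=\sum_{u\in\mathcal{M}_v[k]\cup\{v\}}a_{vu}[k]\,x_u[k],
\label{eq:dynamics}
\end{equation}
where the weights sum to one and are bounded below by a positive number independent of $k$. We say that {\it consensus is guaranteed} if the opinions converge to a common value from every initial condition.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
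\section{Graph-Theoretic Obstacles to Consensus}

A group can hold on to an extreme opinion if each of its members is able to discard everything that it hears from outside the group.

\begin{definition}
A nonempty set $S\subseteq\V$ is {\bf closed} if $\out_v(S)\le t_v$ for all $v\in S$. The network is {\bf robust} if it does not contain two disjoint closed sets.
\end{definition}

This property is called $(\mathcal{T}+1)$-robustness in \cite{Sundaram}, and it is $r$-robustness when all thresholds equal $r-1$. It is preserved when edges are added.

\begin{lemma}[{\cite[Theorem 1]{Sundaram}}]
Consensus is guaranteed under \eqref{eq:dynamics} exactly when the network is robust.
\end{lemma}

We therefore state our results in terms of robustness. Closed sets with a single node play a special role.

\begin{definition}
A node $v$ is {\bf stubborn} if $|\N_v|\le t_v$. A {\bf leader} is a stubborn node that belongs to every closed set.
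\end{definition}

\begin{lemma}
A network that has a stubborn node is robust if and only if it has a leader. In that case the leader is the only stubborn node.
\label{lem:leader}
\end{lemma}

\begin{proof}
A leader lies in any two closed sets, so these cannot be disjoint. Conversely, if $v$ is stubborn then $\{v\}$ is closed, so in a robust network every closed set contains $v$. In particular no other singleton is closed.
\end{proof}

Leaders can be recognized by bootstrap percolation (see \cite{JLTV}). The {\it cascade from $v$} starts with $\{v\}$ and repeatedly adds any node $u$ that has more than $t_u$ neighbors among the nodes already reached. The set of nodes never reached is either empty or closed, and it contains every closed set that avoids $v$. Hence a stubborn node is a leader exactly when its cascade reaches all of $\V$. In particular, a leader has a neighbor with threshold zero.

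%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Consensus in Erd\H os-R\'enyi Random Graphs}

Let $\G_{n,p}$ be the graph in which each edge is present independently with probability $p$. Let the thresholds be drawn from a distribution $q$, independently of each other and of the edges. Define the tail and the upper quantile function of $q$ by
\[
F(z)=\sum_{t\ge z}q(t),\qquad Q(u)=\max\{t\in\mathbb{Z}: F(t)\ge u\}\quad(0<u\le1).
\]
For real $z$, we have $Q(u)\ge z$ if and only if $F(z)\ge u$. The expected number of stubborn nodes is
\[
\lambda=n\sum_t q(t)\,\PP\big(\Bin(n-1,p)\le t\big).
\]

To motivate the next definition, form one camp from the $xn$ nodes with the highest thresholds and a second camp from the next $yn$ nodes. A typical member of the first camp has about $(1-x)d$ neighbors outside it, and has threshold at least about $Q(x)$. For the second camp these quantities are $(1-y)d$ and $Q(x+y)$.

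\begin{definition}
Let $x_0=(\ln n)/n$. The {\bf critical degree} of $q$ is
\begin{equation}
d^*=\max_{x_0\le x\le y\le 1-x}\ \min\left\{\frac{Q(x)}{1-x},\ \frac{Q(x+y)}{1-y}\right\}.
\label{eq:dstar}
\end{equation}
\end{definition}

The maximum is attained because $Q$ is upper semicontinuous. Since $x\le1/2$, the critical degree is at most twice the largest possible threshold. If all thresholds equal $t$, then $d^*=2t$. If the threshold is $t$ with a fixed probability $\beta>0$ and is zero otherwise, then $d^*=t/(1-\beta/2)$. If $q$ is uniform on $\{0,\dots,t\}$ with $t\to\infty$, then $d^*=(1+o(1))t$. The following is our main result.

\begin{theorem}
Consider $\G_{n,p}$ with $d=np\to\infty$ and $p\le1-n^{-1/2}$, and with thresholds drawn from an arbitrary distribution $q$.
\begin{enumerate}
\item[(a)] If $d\le d^*-20\sqrt{d\ln d}$, then a.a.s.\ the network is not robust.
\item[(b)] If $d\ge d^*+20d^{2/3}$, then a.a.s.\ the network is robust if and only if it either has no stubborn node or has a leader. Moreover,
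\begin{equation}
\PP(\text{robust})=e^{-\lambda}+\kappa+o(1),
\label{eq:prob}
\end{equation}
where the probability $\kappa$ that there is a leader satisfies $\kappa\le\lambda e^{-\lambda}+o(1)$, and $\kappa\to0$ if $d\,q(0)\to0$. In particular, $\PP(\text{robust})\to1$ if and only if $\lambda\to0$, and $\PP(\text{robust})\to0$ if and only if $\lambda\to\infty$.
\end{enumerate}
\label{thm:main}
\end{theorem}

\subsection{Closed Sets in Graphs with Independent Edges}
\label{sec:lemmas}

We prove three lemmas in a setting that will also serve the later sections. The thresholds are deterministic, each edge $uv$ is present independently with probability $p_{uv}\le p$, and $d=np\to\infty$. For $v\in S$, put
\[
\mu_v(S)=\EE\,\out_v(S)=\sum_{u\notin S}p_{uv},\qquad \mu_v=\mu_v(\{v\}).
\]
The lemmas hold for every sequence of thresholds satisfying their hypotheses, so they can also be applied after conditioning on random thresholds. As in \cite{ZFS,Sundaram}, we rely on the fact that for a given $S$ the variables $\out_v(S)$, $v\in S$, are independent. They are also independent of the edges inside $S$.

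The first lemma turns a nearly closed set into a closed one. It uses a standard peeling argument for cores of random graphs, as in \cite{AlonKahale}.

\begin{lemma}
A.a.s., every nonempty set $S$ in which at most $|S|/(2d^2)$ nodes satisfy $\out_v(S)>t_v-6$ contains a closed set. In particular, a deterministic nonempty set $S$ with $t_v\ge\mu_v(S)+4s$ for all $v\in S$ a.a.s.\ contains a closed set.
\label{lem:core}
\end{lemma}

\begin{proof}
The probability that some set of $m$ nodes, with $1\le m\le n/d^2$, spans at least $3m$ edges is at most
\[
\sum_{1\le m\le n/d^2}\left[\frac{en}{m}\left(\frac{emp}{6}\right)^3\right]^m\le\sum_{1\le m\le n/d^2}\left[\frac{m^2d^3}{n^2}\right]^m\le\sum_{m\ge1}d^{-m}=o(1).
\]
Suppose there is no such set. Let $B$ consist of the nodes of $S$ with $\out_v(S)>t_v-6$. If $B$ is empty, then $S$ is closed. Otherwise delete $B$ from $S$, and then repeatedly delete any node with at least six deleted neighbors. If $|B|$ further nodes were deleted, they would form with $B$ a set of $2|B|\le n/d^2$ nodes spanning at least $6|B|$ edges. So the process stops with fewer than $2|B|\le|S|$ nodes deleted. Each surviving node has at most $(t_v-6)+5$ neighbors outside the surviving set, which is therefore closed.

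For the second statement, \eqref{eq:chernoff} gives $\EE|B|\le|S|/d^3$, and Markov's inequality applies.
\end{proof}

The second lemma says that most members of a large closed set have thresholds that are nearly as high as their expected numbers of outside neighbors.

\begin{lemma}
A.a.s., every closed set $S$ has a subset $S'$ with $|S\setminus S'|<\delta n$ such that
\[
t_v\ge\mu_v(S)-2w\ge\mu_v(S')-3w\quad\text{for all }v\in S'.
\]
\label{lem:large}
\end{lemma}

\begin{proof}
Fix $B\subseteq S\subseteq\V$ with $|B|\ge\delta n$. By \eqref{eq:chernoff}, the probability that $\out_v(S)\le\mu_v(S)-2w$ for all $v\in B$ is at most $\exp(-2w^2|B|/d)\le e^{-2n}$. There are at most $3^n$ pairs $(B,S)$, so a.a.s.\ this happens for none of them. For a closed set $S$, take $S'=\{v\in S:\out_v(S)>\mu_v(S)-2w\}$. The first inequality holds because $t_v\ge\out_v(S)$, and the second because $p|S\setminus S'|\le w$.
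\end{proof}

The third lemma deals with small sets. It allows a few nodes with unrestricted thresholds, which is why Theorem~\ref{thm:main} needs no assumption on the tail of $q$.

\begin{lemma}
Suppose that $t_v\le\mu_v-12w$ for all $v$ outside a set $X$ of at most $\ln^2n$ nodes. Then a.a.s.\ either there are at least two stubborn nodes, or every closed set of size at most $6\delta n$ contains a stubborn node or is a subset of $X$.
\label{lem:small}
\end{lemma}

\begin{proof}
Call a set {\it small} if its size is at most $6\delta n$. Put $h_v(S)=\PP(\out_v(S)\le t_v)$, so that $S$ is closed with probability $\prod_{v\in S}h_v(S)$. Let $h_v=h_v(\{v\})$ be the probability that $v$ is stubborn, and let $g_v$ be the maximum of $h_v(S)$ over small sets $S$ containing $v$. If $\out_v(S)\le t_v$ and $v$ has no neighbor in $S$, then $v$ is stubborn. Hence
\begin{equation}
(1-p)^{|S|}\,h_v(S)\le h_v.
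\label{eq:compare}
\end{equation}
If $S$ is small and $v\in S\setminus X$, then $\mu_v(S)-t_v\ge\mu_v-6w-t_v\ge(\mu_v-t_v)/2$. Thus \eqref{eq:chernoff} gives
\begin{equation}
g_v\le\exp\left(-\frac{(\mu_v-t_v)^2}{8\mu_v}\right)\le\exp\left(-18d^{1/3}\right)\qquad(v\notin X).
\label{eq:g}
\end{equation}

If $d\ge\ln^6n$, then the expected number of small closed sets that are not subsets of $X$ is at most $2^{|X|}\sum_{j\ge1}(ne^{-18\ln^2n})^j=o(1)$, and we are done. Assume from now on that $d<\ln^6n$.

Let $Z$ be the number of stubborn nodes and $L=\EE Z=\sum_vh_v$. Two stubborn nodes form a closed set, so \eqref{eq:compare} gives $\EE Z(Z-1)\le(1-p)^{-4}L^2$. If $L\to\infty$, Chebyshev's inequality shows that $Z\ge2$ a.a.s. We may therefore assume that $L$ is bounded.

First consider sets of size $m\le1/p$, for which \eqref{eq:compare} gives $h_v(S)\le3h_v$. A closed set without a stubborn node must span an edge. The expected number of such sets is thus at most
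\[
\sum_{m\ge2}m^2p\,\frac{(3L)^m}{m!}=O(p)=o(1).
\]

Next consider small sets of size $m>1/p$. Suppose that $v\notin X$ and $h_v\le n^{-1/2}$. By Le Cam's inequality \cite{LeCam}, the total variation distance between $|\N_v|$ and a Poisson variable of mean $\mu_v$ is at most $\sum_up_{uv}^2\le d^2/n$. Consequently
\[
2n^{-1/2}\ \ge\ e^{-\mu_v}\frac{\mu_v^{t_v}}{t_v!}\ \ge\ \frac{1}{e\sqrt d}\exp\left(-\frac{(\mu_v-t_v)^2}{\mu_v}\right).
\]
The last step is clear for $t_v=0$, and otherwise follows from $t!\le e\sqrt t\,(t/e)^t$ and $\ln(t/\mu)\le t/\mu-1$. Hence $(\mu_v-t_v)^2/\mu_v\ge\frac13\ln n$, and \eqref{eq:g} gives $g_v\le n^{-1/24}$. At most $|X|+L\sqrt n$ nodes are not covered by this estimate, so $\Gamma=\sum_vg_v\le2n^{23/24}$. Since $p\Gamma\to0$, the expected number of small closed sets of size greater than $1/p$ is at most
\[
\sum_{m>1/p}\frac{\Gamma^m}{m!}\le\sum_{m\ge1}(ep\Gamma)^m=o(1).\qedhere
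\]
\end{proof}

\subsection{The Transition at the Critical Degree}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In $\G_{n,p}$ we have $\mu_v(S)=p(n-|S|)$. Let $\epsilon=s/d$, so that $\epsilon\le\delta$ and $n\epsilon^2\ge\ln d$. By the Dvoretzky--Kiefer--Wolfowitz inequality \cite{Massart}, with probability at least $1-2e^{-2n\epsilon^2}=1-o(1)$ we have
\begin{equation}
\Big|\,|\{v:t_v\ge z\}|-nF(z)\Big|\le\epsilon n\quad\text{for all }z.
\label{eq:dkw}
\end{equation}

{\it Part (a).} Let $(x,y)$ attain the maximum in \eqref{eq:dstar}. Since $x\le1/2$ and $d^*\ge d+20s$,
\[
Q(x)\ge(1-x)d+10s,\qquad Q(x+y)\ge(1-y)d.
\]
If $x\le6\epsilon$, then $Q(x)\ge d+4s$. The number of nodes with threshold at least $Q(x)$ is binomial with mean at least $xn\ge\ln n$, so a.a.s.\ we can pick two of them. By \eqref{eq:chernoff}, both are a.a.s.\ stubborn, and the network is not robust.

If $x>6\epsilon$, let $S_1$ consist of the $\lceil(x-6\epsilon)n\rceil$ nodes with the highest thresholds and let $S_2$ consist of the next $\lceil(y+4\epsilon)n\rceil$ nodes, breaking ties by label. Then $|S_1|\le(x-\epsilon)n$ and $|S_1|+|S_2|\le(x+y-\epsilon)n$. So \eqref{eq:dkw} gives
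\[
t_v\ge Q(x)\ge\mu_v(S_1)+4s\quad(v\in S_1),\qquad t_v\ge Q(x+y)\ge\mu_v(S_2)+4s\quad(v\in S_2).
\]
By Lemma~\ref{lem:core}, a.a.s.\ each of $S_1$ and $S_2$ contains a closed set.

\medskip
{\it Part (b): the obstacles to robustness.} By Lemma~\ref{lem:leader}, the first assertion follows if we show that a.a.s.\ a network that is not robust has a stubborn node. Assume \eqref{eq:dkw} and the conclusion of Lemma~\ref{lem:large}, and take two disjoint closed sets of sizes $\alpha n\le\beta n$. Counting the nodes supplied by Lemma~\ref{lem:large}, first in the smaller set and then in both sets, we obtain
\[
F\big((1-\alpha)d-2w\big)\ge\alpha-2\delta,\qquad F\big((1-\beta)d-2w\big)\ge\alpha+\beta-3\delta.
\]
Suppose that $\alpha>6\delta$, and put $x=\alpha-5\delta$ and $y=\beta+2\delta$. Since $\delta\ge n^{-1/3}\ge x_0$, this pair is allowed in \eqref{eq:dstar}. It satisfies
\[
Q(x)\ge(1-x)d-7w\ge(1-x)(d-14w),\qquad Q(x+y)\ge(1-y)d.
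\]
Thus $d^*\ge d-14w$, contrary to the hypothesis. So the smaller closed set has at most $6\delta n$ nodes.

Let $X=\{v:t_v>d^*\}$. Taking $x=y=x_0$ in \eqref{eq:dstar} shows that $d^*\ge Q(2x_0)$, and therefore
\begin{equation}
\EE|X|=n\sum_{t>d^*}q(t)\le2\ln n.
\label{eq:X}
\end{equation}
Hence a.a.s.\ $|X|\le\ln^2n$. Every other node has $t_v\le d-20w\le\mu_v-12w$, so Lemma~\ref{lem:small} applies. It remains to exclude a closed subset of $X$ without a stubborn node. Each node $v$ of such a set has a neighbor in $X$ and satisfies $t_v<|\N_v|\le t_v+|X|$. If $p\le n^{-1/2}$, then $X$ spans an edge with probability at most $|X|^2p=o(1)$. If $p>n^{-1/2}$, then $np(1-p)\ge\sqrt n/2$, and so for fixed $k$
\begin{equation}
\max_i\PP\big(\Bin(n-k,p)=i\big)=O(n^{-1/4}).
\label{eq:point}
\end{equation}
The probability that some $v\in X$ has its degree in the stated range is then $O(|X|^2n^{-1/4})=o(1)$. This proves the first assertion. Writing $Z$ for the number of stubborn nodes, we have $\PP(\text{robust})=\PP(Z=0)+\kappa+o(1)$.

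\medskip
{\it Part (b): the number of stubborn nodes.} Let $H_k=\sum_tq(t)\PP(\Bin(n-k,p)\le t)$, so that $nH_k\ge nH_1=\lambda$. We claim that for fixed $k\ge1$,
\begin{equation}
nH_k=(1+o(1))\lambda+o(1).
\label{eq:H}
\end{equation}
For $p\le n^{-1/2}$ this follows from \eqref{eq:compare}. For $p>n^{-1/2}$, the terms with $t\le d^*$ contribute $o(1)$ to $nH_k$ by \eqref{eq:chernoff}. The other terms contribute $O(n^{-1/4}\ln n)$ to $n(H_k-H_1)$ by \eqref{eq:X} and \eqref{eq:point}. This proves the claim.

The probability that $k$ given nodes are all stubborn is at most $H_k^k$, since they then form a closed set. It is at least $H_1^k$, since given the thresholds these are decreasing events, which are positively correlated by Harris's inequality. If $\lambda$ has a finite limit $\lambda_0$, the $k$th factorial moment of $Z$ therefore tends to $\lambda_0^k$, and $Z$ is asymptotically Poisson. If $\lambda\to\infty$, the case $k=2$ and Chebyshev's inequality give $Z\ge2$ a.a.s. In all cases,
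\[
\PP(Z=0)=e^{-\lambda}+o(1),\qquad \kappa\le\PP(Z=1)=\lambda e^{-\lambda}+o(1).
\]
Given that a node is stubborn, its expected degree is at most $d$, and each of its neighbors has threshold zero with probability $q(0)$. Hence $\kappa\le\lambda\,d\,q(0)$. Together with the previous bound, this shows that $\kappa\to0$ when $d\,q(0)\to0$. The final assertions follow because $(1+\lambda)e^{-\lambda}$ decreases strictly from $1$ to $0$.
\end{proof}

The theorem also gives information about equal thresholds. If $t_v=r-1$ for all $v$, then $d^*=2r-2$ and there can be no leader. So for any $r=r(n)\le d/2-10d^{2/3}$, a.a.s.\ the graph is $r$-robust if and only if its minimum degree is at least $r$. For $r\ge d/2+10\sqrt{d\ln d}+1$ it is a.a.s.\ not $r$-robust, whatever its minimum degree.

\subsection{The Probability of Consensus for Bounded Thresholds}

When the thresholds are bounded, so is $d^*$, and part (b) of Theorem~\ref{thm:main} always applies. In this case we can evaluate $\kappa$.

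\begin{theorem}
Let $p$ be as in Theorem~\ref{thm:main}, and let $q$ be supported on $\{0,\dots,\bar r\}$ for a fixed $\bar r$. Let $\lambda_j=nF(j)\,\PP(\Bin(n-1,p)=j)$, so that $\lambda=\sum_{j=0}^{\bar r}\lambda_j$. Then
\[
\PP(\text{robust})=e^{-\lambda}\Big(1+\sum_{j=1}^{\bar r}\lambda_j\big(1-(1-q(0))^j\big)\Big)+o(1).
\]
\label{thm:bounded}
\end{theorem}

\begin{proof}
The cases $\lambda\to0$ and $\lambda\to\infty$ follow from Theorem~\ref{thm:main}. So assume that $\lambda$ has a finite positive limit and that $q(0)\to q_0$. Let $W$ be the event that there is exactly one stubborn node and that it has a neighbor with threshold zero.

Fix a node $v$ and a set $N$ of $j\le\bar r$ other nodes, and condition on the event that $\N_v=N$ and $t_v\ge j$. For each $j$, the probabilities of these events sum over $v$ and $N$ to $\lambda_j$. Under this conditioning, a.a.s.\ no node of $N$ is stubborn, because $d\to\infty$. Let $\G'$ be obtained by deleting $N\cup\{v\}$. A node of $\G'$ that is stubborn in the full graph is also stubborn in $\G'$. By \eqref{eq:H}, the expected number of nodes for which the converse fails is at most $n(H_{j+2}-H_2)=o(1)$. Any $k$ given nodes are all stubborn in $\G'$ with probability between $H_{j+2}^k$ and $H_{j+1+k}^k$. So, as before, $\G'$ has no stubborn node with probability $e^{-\lambda}+o(1)$. This event is independent of the thresholds in $N$. Summing over $v$ and $N$ gives
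\[
\PP(W)=e^{-\lambda}\sum_{j=1}^{\bar r}\lambda_j\big(1-(1-q(0))^j\big)+o(1).
\]

By \eqref{eq:prob}, it suffices to show that $\kappa=\PP(W)+o(1)$. The existence of a leader implies $W$, which settles the case $q_0=0$. Let $q_0>0$. Under the same conditioning, the nodes other than $v$ with threshold zero induce an Erd\H os-R\'enyi graph, which a.a.s.\ has $(q_0+o(1))n$ nodes. Its expected degree tends to infinity, so a.a.s.\ its largest component misses only $o(n)$ of its nodes \cite[Chapter 5]{JLR}. By symmetry, this component a.a.s.\ contains every node of $N$ with threshold zero. A cascade that reaches one node of the component reaches all of it. Summing over $v$ and $N$ again, we find that, outside an event of probability $o(1)$, $W$ implies that the cascade from the stubborn node reaches at least $q_0n/2$ nodes.

Suppose that this cascade leaves a nonempty set $S$ unreached. Then $S$ is closed, and $\mu_u(S)-2w\ge q_0d/2-2w>\bar r$ for all $u\in S$. The conclusion of Lemma~\ref{lem:large} forces $|S|<\delta n$. The conclusion of Lemma~\ref{lem:small}, with $X=\emptyset$, then gives a second stubborn node, contradicting $W$. Hence $W$ occurs without a leader with probability $o(1)$.
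\end{proof}

For $p$ of the form \eqref{eq:oldp} with $r$ fixed and $c(n)=o(\ln\ln n)$, we have
\[
\lambda_j=(1+o(1))\,F(j)\,e^{-c(n)}\,\frac{(\ln n)^{j-r+1}}{j!}.
\]
When $c(n)\to\infty$ and the thresholds are bounded, consensus is therefore guaranteed a.a.s.\ {\it if and only if} $q(t)=o(e^{c(n)}(\ln n)^{r-1-t})$ for all $t\ge r$. This contains the main theorem of \cite{Sundaram} and shows exactly how far \eqref{eq:oldq} can be relaxed. When $c(n)\to c\in\mathbb{R}$, the probability that $\G_{n,p}$ is $r$-robust tends to $\exp(-e^{-c}/(r-1)!)$.

\subsection{Optimality of the Error Terms}

The two error terms in Theorem~\ref{thm:main} have different orders, and we now show that both orders are needed. The scale $\sqrt{d\ln d}$ also appears in the threshold for the $k$-core when $k$ is large \cite{PSW}. For the scale $d^{2/3}$, we let most nodes choose sides so as to shield a small set of nodes with lower thresholds. Placing nodes by a majority rule is a standard way to bias a cut (see, e.g., \cite{CGHS}).

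\begin{theorem}
Consider $\G_{n,p}$ with $d/\ln n\to\infty$ and $p\le1/2$.
\begin{enumerate}
\item[(a)] There is a two-valued distribution $q$ with $d\le d^*-\frac1{10}\sqrt{d\ln d}$ for which the network is a.a.s.\ robust.
\item[(b)] There is a two-valued distribution $q$ with $d\ge d^*+\frac1{50}d^{2/3}$ and $\lambda\to0$ for which the network is a.a.s.\ not robust.
\end{enumerate}
\label{thm:optimal}
\end{theorem}

\begin{proof}
{\it Part (a).} Put $a=s/10$ and $\gamma=a/d$. Let $q$ give probability $1/3$ to $T_1=\lceil2(d+a)/3\rceil$ and probability $2/3$ to $T_2=\lceil(d+a)/3\rceil$. The pair $(x,y)=(1/3,2/3)$ shows that $d^*\ge d+a$. Note that $T_1\le2d/3+a$. Let $A$ be the set of nodes with threshold $T_1$. A.a.s.\ $|A|\le(1/3+\gamma)n$, and we condition on thresholds for which this holds. It suffices to show that a.a.s.\ no set $S$ of size $m\le n/2$ is closed. We take a union bound over four classes of sets, using \eqref{eq:chernoff} for the first three.

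If $m\le n/6$, then $\mu_v(S)\ge T_1+d/7$. These sets contribute at most $\sum_{m\ge1}(ne^{-d/98})^m=o(1)$.

If $n/6<m\le(1/3-2\gamma)n$, then $\mu_v(S)\ge T_1+a$. These sets contribute at most $2^nd^{-n/1200}=o(1)$.

If $|S\setminus A|\ge\gamma n$, we use $\mu_v(S)\ge d/2\ge T_2+d/7$ for $v\in S\setminus A$. These sets contribute at most $2^ne^{-an/98}=o(1)$.

Every remaining set differs from $A$ in at most $5\gamma n$ nodes and has $n/4\le m\le(1/3+2\gamma)n$. The number of such sets is at most $(e/(5\gamma))^{5\gamma n}=\exp(nd^{-1/2+o(1)})$. For $v\in S$, the binomial variable $\out_v(S)$ has mean at least $T_1-3a$ and standard deviation $\sigma\ge\sqrt d/2$, so that $3a\le0.6\,\sigma\sqrt{\ln d}$. By the de Moivre--Laplace theorem \cite[Theorem 1.6]{Bollobas}, a binomial variable exceeds its mean by more than $z\sigma$ with probability $e^{-(1+o(1))z^2/2}$ when $z\to\infty$ and $z=o(\sigma^{1/3})$. Hence
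\[
\PP(\out_v(S)>T_1)\ge d^{-0.18-o(1)}\ge d^{-1/4}.
\]
So $S$ is closed with probability at most $\exp(-nd^{-1/4}/4)$, and these sets also contribute $o(1)$.

\medskip
{\it Part (b).} Now let $q$ give probability $1-2\delta$ to $T_1=\lceil d/2+4s\rceil$ and probability $2\delta$ to $T_2=\lfloor d/2-w/40\rfloor$. Then $\lambda\to0$ by \eqref{eq:chernoff}. Consider a pair $(x,y)$ in \eqref{eq:dstar}. If $x+y\le1-2\delta$, then $x\le1/2-\delta$, and the minimum is at most $2T_1/(1+2\delta)=d-(2+o(1))w$. Otherwise $Q(x+y)=T_2$, and the minimum is at most
\[
\frac{T_1+T_2}{2-x-y}\le T_1+T_2=d-(1+o(1))\frac{w}{40}.
\]
Thus $d^*\le d-w/50$.

A.a.s.\ the nodes with threshold $T_2$ can be covered by two disjoint sets $A_1,A_2$ of the same size $m=(1+o(1))\delta n$. Fix the thresholds and these sets, and let $R=\V\setminus(A_1\cup A_2)$. Put $A_i$ on side $i$. Put each $u\in R$ on the side $i$ for which $|\N_u\cap A_i|$ is larger, breaking ties by independent fair coins. The sides of the nodes of $R$ are then independent and uniform, and they are independent of the edges inside $R$. Let $Y_v$ be the number of neighbors of $v$ on the opposite side.

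For $u\in R$, the variable $Y_u$ is at most $|\N_u\cap A_1|$ plus the number of neighbors of $u$ in $R$ on the opposite side. These two terms are independent, with distributions $\Bin(m,p)$ and $\Bin(n-2m-1,p/2)$. Their sum has mean at most $d/2\le T_1-4s$.

For $v\in A_1$ (the case of $A_2$ is symmetric), $Y_v$ is the sum of independent variables $\Bin(m,p)$ and $\Bin(n-2m,p\pi)$. Here $\pi$ is the probability that a node $u\in R$ joins side $2$ given that it is adjacent to $v$. Given this adjacency,
\[
|\N_u\cap A_1|-|\N_u\cap A_2|=D+1-\xi,
\]
where $D$ is the difference of two independent $\Bin(m-1,p)$ variables and $\xi$ is an independent Bernoulli variable of mean $p$. If $\xi=1$, then $u$ joins side $2$ with probability $1/2$. If $\xi=0$, it does so with probability at most $\PP(D<0)=(1-\PP(D=0))/2$. Since $p\le1/2$, we get $\pi\le1/2-\PP(D=0)/4$. By Chebyshev's inequality, $\Bin(m-1,p)$ has mass at least $3/4$ on a set of at most $4\sqrt{mp}+1=(4+o(1))/\delta$ integers. The Cauchy--Schwarz inequality now gives
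\[
\PP(D=0)=\sum_i\PP\big(\Bin(m-1,p)=i\big)^2\ge\frac{9\delta}{64+o(1)}\ge\frac\delta8 .
\]
Therefore
\[
\EE Y_v\le mp+(n-2m)p\left(\frac12-\frac{\delta}{32}\right)=\frac d2-(1+o(1))\frac{w}{32}\le T_2-4s.
\]

By \eqref{eq:chernoff}, every node thus satisfies $\PP(Y_v>t_v-6)\le d^{-3}$. So a.a.s.\ at most $n/(6d^2)$ nodes have $Y_v>t_v-6$, and a.a.s.\ both sides have at least $n/3$ nodes. By the first statement of Lemma~\ref{lem:core}, a.a.s.\ each side contains a closed set.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Consensus in Random Graphs with Community Structure}
\label{sec:community}

We next consider the {\it random interdependent networks} of \cite{SPS,Sundaram}. The $n$ nodes are divided into a fixed number $k\ge2$ of communities of size $n/k$. Each edge between different communities is present independently with probability $p$, and the edges inside the communities are arbitrary. The thresholds are again drawn independently from $q$. The sufficient condition of \cite{Sundaram} concerns bounded thresholds. We obtain an exact condition for thresholds up to nearly half of the expected number of neighbors in other communities.

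\begin{theorem}
Let $d=np\to\infty$, $\mu=(1-1/k)d$ and $\lambda'=n\sum_tq(t)\PP(\Bin(n-n/k,p)\le t)$.
\begin{enumerate}
\item[(a)] Suppose that $q$ is supported on $[0,\mu/2-12d^{2/3}]$. Then the network is a.a.s.\ robust for every choice of the edges inside the communities if and only if $\lambda'\to0$.
\item[(b)] If $q$ is supported on $[\mu/2+5\sqrt{d\ln d},\infty)$ and there are no edges inside the communities, then a.a.s.\ the network is not robust.
\end{enumerate}
\end{theorem}

\begin{proof}
Since adding edges preserves robustness, we may assume in both parts that there are no edges inside the communities. Then $\mu_v=\mu$ for all $v$, and $\lambda'$ is the expected number of stubborn nodes.

For (a), consider a set $U$ of size $1\le m\le n/2$ with $m_i$ nodes in community $i$. The average of $\mu-\mu_v(U)$ over $v\in U$ is
\[
\frac pm\Big(m^2-\sum_im_i^2\Big)\le pm\Big(1-\frac1k\Big)\le\frac\mu2 .
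\]
So some $v\in U$ has $\mu_v(U)-3w\ge\mu/2-3w>t_v$. It follows that the subset $S'$ in Lemma~\ref{lem:large} is empty whenever $|S|\le n/2$. Thus a.a.s.\ every closed set of size at most $n/2$ has size less than $\delta n$. If $\lambda'\to0$, then a.a.s.\ there is no stubborn node, and Lemma~\ref{lem:small} with $X=\emptyset$ excludes these sets as well. Conversely, the nodes of one community have independent degrees, so the number of stubborn nodes among them is $\Bin(n/k,\lambda'/n)$. If $\lambda'\not\to0$, then along a subsequence this number is at least two with probability bounded away from zero.

For (b), divide each community as evenly as possible between two sets $S_1$ and $S_2$. Then $\mu_v(S_i)\le\mu/2+k\le t_v-4s$ for $v\in S_i$, and Lemma~\ref{lem:core} applies to both sets.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Consensus in Random Graphs with Heterogeneous Edge Probabilities}
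\label{sec:hetero}

Finally, we return to the setting of Section~\ref{sec:lemmas}. The criterion in \cite{Sundaram} for unequal edge probabilities depends only on the smallest of them. The following one uses all of them, and it allows the threshold of a node to depend on its position in the network. Define the {\it margin}
\[
M=\max_{S_1,S_2}\ \min_{i\in\{1,2\}}\ \min_{v\in S_i}\big(t_v-\mu_v(S_i)\big),
\]
where the maximum is over pairs of disjoint nonempty sets. Thus $M<0$ says that the weighted graph with edge weights $p_{uv}$ is robust.

\begin{theorem}
Let the thresholds be deterministic, and let the edges be present independently with probabilities $p_{uv}\le p$, where $d=np\to\infty$. If $M\ge4\sqrt{d\ln d}$, then a.a.s.\ the network is not robust. If $M\le-12d^{2/3}$, then a.a.s.\ the network is robust if and only if it either has no stubborn node or has a leader.
\end{theorem}

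\begin{proof}
For the first statement, apply Lemma~\ref{lem:core} to two sets that attain $M$.

Now let $M\le-12w$. Consider the pair $S_1=\{v\}$, $S_2=\V\setminus\{v\}$. Every $u\in S_2$ has $t_u-\mu_u(S_2)\ge-1>M$, so we must have $t_v-\mu_v\le M$. Hence Lemma~\ref{lem:small} applies with $X=\emptyset$. If two disjoint closed sets both had more than $6\delta n$ nodes, the subsets given by Lemma~\ref{lem:large} would show that $M\ge-3w$. So a.a.s.\ a network that is not robust has a closed set of size at most $6\delta n$, and therefore has a stubborn node. Lemma~\ref{lem:leader} completes the proof.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Summary and Future Work}

For Erd\H os-R\'enyi graphs with $np\to\infty$ and $p\le1-n^{-1/2}$, and for any threshold distribution, we determined when consensus is a.a.s.\ guaranteed, outside a window around an explicit critical degree. Both sides of this window have the smallest order that is valid for all distributions. For bounded thresholds the window plays no role, and we found the asymptotic probability of consensus.

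Two questions remain. We have not determined the behavior inside the window, where Theorem~\ref{thm:optimal} shows that comparing $d$ with $d^*$ no longer predicts the outcome. Also, we evaluated the probability $\kappa$ of a leader only when the thresholds are bounded or $d\,q(0)\to0$. Its value does not affect the zero-one criteria of Theorem~\ref{thm:main}, but finding it in general would require an analysis of bootstrap percolation from a single node with arbitrary thresholds.

\end{document}
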